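\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lhat}{\hat{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Information-Projected Estimation: Measuring the Generalization Error of Arbitrary Learners Without Held-Out Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An information criterion is meant to report the out of sample loss of a fitted model without setting data aside. The guarantees for classical criteria and for cross-validation require a regular model or a stable fitting procedure, and modern machine learning often provides neither. We construct a criterion that needs no such condition and remains valid when it is itself minimized over the parameters. For any bounded loss, any distribution with $M$ labels and known covariate law, and any $K$ learning algorithms, it estimates the test losses of all $K$ models, each trained on the entire sample, to within $\varepsilon$ at all but $O(\varepsilon^{-4}\log M\log(KN))$ of the first $N$ sample sizes. The bound involves neither the number of parameters nor the dimension of the data. We also determine the minimax error. Averaged over these sample sizes, it has order $\min\{1,(\log M\log(2K)/N)^{1/4}\}$, and a small unlabeled sample suffices to attain it. Exceptional sample sizes and some information about the covariates are both unavoidable. For Gaussian multi-index data, a single criterion is valid for every rotation equivariant algorithm, uniformly in the dimension.
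\end{abstract}

\section{Introduction}

Akaike \cite{Akaike} and Takeuchi \cite{Takeuchi} corrected the training likelihood so that it would estimate the out of sample loss of the maximum likelihood estimate (MLE). Dixon and Ward \cite{DW} proposed to minimize Takeuchi's corrected likelihood over the parameters, a method they called Information-Corrected Estimation (ICE). They pointed out that this asks more of a criterion than model selection does. It must be accurate away from the MLE, and in particular at its own minimizer. Their motivation was the highly parameterized models of machine learning, but their analysis is a local expansion in fixed dimension with a nonsingular Hessian. This leaves open whether such a criterion exists for the models that motivated it.

Other estimates of out of sample loss also depend on how the model was fitted. Cross-validation is justified by stability of the algorithm \cite{KR}. Approximate leave-one-out formulas treat penalized generalized linear models \cite{RM}, and Watanabe's criterion treats Bayesian prediction in singular models \cite{Watanabe}. Takeuchi's criterion has recently been studied for networks near the tangent kernel regime \cite{Naganuma}. Unlabeled data give upper bounds on test error \cite{Kaariainen,RATT}, which need not be tight, and estimates whose accuracy depends on a calibration property \cite{Jiang}.

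There are also reasons to doubt that a general solution exists. Gastpar, Nachum, Shafer and Weinberger \cite{Gastpar} showed that in overparameterized problems no measure computed from the sample and the fitted model is uniformly tight, and that obstacles remain when the algorithm is known. Luo and Barber \cite{LB} proved a related impossibility theorem for the expected risk of an algorithm. These results fix the sample size and then choose an unfavorable problem.

We show that for the test loss of the fitted model, a given problem can be unfavorable at only a few sample sizes. Our criterion evaluates a model under an information projection, and we call the method Information-Projected Estimation (IPE). Its guarantee allows the model to be misspecified, singular and arbitrarily large, and it allows the algorithm to be arbitrarily unstable (Theorem~\ref{thm:main}). We prove a lower bound for all criteria (Theorem~\ref{thm:lower}), and give a cheaper version of IPE that matches it up to an absolute constant (Theorem~\ref{thm:block}). The optimal rate is $N^{-1/4}$, even for one algorithm and binary labels.

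The construction uses several established ideas. Validating earlier fits on later observations comes from progressive validation and online-to-batch conversion \cite{BKL,CCG}. Maximum entropy with interval constraints is studied in \cite{DPS}. Bounding the number of large corrections by a potential is the argument behind private multiplicative weights \cite{HR}, regularity lemmas \cite{TTV} and loss outcome indistinguishability \cite{Gopalan}. In those settings, and in adaptive data analysis \cite{Dwork}, the test functions belong to a class fixed in advance or see the sample only through a restricted mechanism. Here they are fitted to the raw sample without restriction. To our knowledge, neither a two-sided guarantee in this setting nor its optimal rate was previously known.

\section{Preliminaries}\label{sect:prelim}

Let $Z_1,Z_2,\dots$ be independent observations from an unknown law $P$ on a standard Borel space $\mathcal Z$. A model consists of a measurable parameter space $\Theta$ and a jointly measurable loss $\ell(\theta,z)\in[0,1]$. Examples are the misclassification loss and, after rescaling, a bounded or clipped negative log-likelihood. We write $Q\varphi=\int\varphi\,dQ$. The out of sample loss is
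\[
\LL(\theta):=P\,\ell(\theta,\cdot).
\]
Logarithms are natural unless a base is shown.

A \emph{learner} is a sequence of measurable rules, one for each $n\ge0$, mapping $Z_1,\dots,Z_n$ and independent random seeds to a point of $\Theta$. The rules for different $n$ need not be related. We consider a finite or countable list of learners, and write $\theta_{k,n}$ for the fit of learner $k$ to the first $n$ observations. Its loss function is $\varphi_{k,n}:=\ell(\theta_{k,n},\cdot)$.

We also fix a known reference law $Q_0$ and put
\[
D:=\KL(P\|Q_0).
\]
Our main example is the \emph{supervised setting}. Here $z=(x,y)$, the covariate $x$ has law $\mu$, and the label takes $M\ge2$ values with an arbitrary conditional law $f(y|x)$. Taking $Q_0$ to be $\mu$ with an independent uniform label gives $D\le\log M$, whatever the dimension of $x$. This choice requires $\mu$ to be known. Section~\ref{sect:opt} replaces that knowledge by an unlabeled sample. For conditional laws we write $\KL(f\|q)=\int\KL(f(\cdot|x)\|q(\cdot|x))\,d\mu(x)$.

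\subsection*{Generalization Error of a Model Fitted to All of the Data}

A \emph{criterion} is a function $\Lhat_n$ on $\Theta$ computed from the first $n$ observations. Subtracting the training loss from it gives an estimate of the generalization error. We measure its accuracy on the first $K$ learners by
\begin{equation}\label{eq:error}
e_{n,K}:=\max_{k\le K}\bigl|\Lhat_n(\theta_{k,n})-\LL(\theta_{k,n})\bigr|.
\end{equation}
The target is the loss of the model actually fitted. Every labeled observation available to the criterion has been used in that fit.

\begin{remark}
Cross-validation can fail at every $n$. Let $\mu$ be atomless and let the binary label always equal $1$. Consider a learner that memorizes its training points, tosses one coin, and predicts the result of the toss everywhere else. Its test error is $0$ or $1$, independently of its training error and of the errors of all refits. Any function of those quantities is wrong by at least $1/2$ with probability at least $1/2$.
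\end{remark}

\begin{remark}
No criterion can be accurate for all $P$ at a prescribed $n$. The following example is of the kind used in \cite{Gastpar}. Let $\mu$ be uniform on $\mathbb F_2^n$. With equal probabilities, let the labels be given by a uniformly random linear function or by pure noise. The $n$ covariates are linearly independent with probability above $1/4$, and the labels are then uniform in both cases. The interpolating linear function has test error $0$ in the first case and $1/2$ in the second.
\end{remark}

\section{Information-Projected Estimation (IPE)}\label{sect:ipe}

A fit to the first $j$ observations can be validated on the observations that follow. For $0\le j<s$ and a confidence parameter $\delta\in(0,1)$, put
\[
v_{k,j,s}:=\frac1{s-j}\sum_{i=j+1}^{s}\varphi_{k,j}(Z_i),
\qquad
r_{k,j,s}:=\sqrt{\frac{\log(6k^2s^3/\delta)}{2(s-j)}}.
\]

\begin{defn}[IPE Objective]
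Let $\mathcal C_n$ be the set of laws $Q$ such that
\begin{equation}\label{eq:constraints}
|Q\varphi_{k,j}-v_{k,j,s}|\le r_{k,j,s}
\quad\text{for all $k$ and all $0\le j<s\le n$}.
\end{equation}
Let $Q_n$ minimize $\KL(Q\|Q_0)$ over $\mathcal C_n$, with $Q_n=Q_0$ if no member has finite divergence. The IPE objective is
\begin{equation}\label{eq:ipe}
\Lhat_n(\theta):=Q_n\,\ell(\theta,\cdot).
\end{equation}
\end{defn}

Only finitely many constraints in \eqref{eq:constraints} have radius below one, and the others are vacuous. There is no penalty weight or step size to tune. To evaluate \eqref{eq:ipe}, one need not know which learner produced $\theta$.

\begin{remark}
The law $Q_n$ involves only fits with $j<n$. A learner at sample size $n$ may therefore use the whole function $\Lhat_n$ without circularity. In particular, we may list as the first learner a measurable choice $\theta_n^*$ satisfying
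\begin{equation}\label{eq:minimizer}
\Lhat_n(\theta_n^*)\le\inf_{\theta\in\Theta}\Lhat_n(\theta)+\eta_n,
\end{equation}
where $\eta_n$ is an optimization tolerance. This is the counterpart of the ICE estimate.
\end{remark}

\subsection*{Behavior of the IPE Objective Along the Learning Curve}

\begin{theorem}[Validity of IPE]\label{thm:main}
Suppose that $D<\infty$, and write $\Lambda=\log(48K^2N^3/\delta)$. With probability at least $1-\delta$, the following hold simultaneously for all positive integers $K$ and $N$.
\begin{enumerate}
\item For every $\varepsilon\in(0,1]$,
\[
\#\{n<N:\ e_{n,K}>\varepsilon\}\le\frac{18D\Lambda}{\varepsilon^4}.
\]
\item For every nonempty $\mathcal W\subset\{0,\dots,N-1\}$,
\[
\Bigl(\frac1{|\mathcal W|}\sum_{n\in\mathcal W}e_{n,K}^2\Bigr)^{1/2}
\le3\Bigl(\frac{D\Lambda}{|\mathcal W|}\Bigr)^{1/4}.
\]
\item If the first learner is \eqref{eq:minimizer}, then for every $n$,
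\[
|\Lhat_n(\theta_n^*)-\LL(\theta_n^*)|\le e_{n,K},
\qquad
\LL(\theta_n^*)\le\min_{k\le K}\LL(\theta_{k,n})+2e_{n,K}+\eta_n.
\]
\item For every $\theta\in\Theta$, every $k$ and all $j<n$,
\[
|\Lhat_n(\theta)-\LL(\theta)|\le2r_{k,j,n}+2\|\ell(\theta,\cdot)-\varphi_{k,j}\|_\infty.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sect:pfmain}. If the criterion misjudges a model by $\varepsilon$, then about $\Lambda/\varepsilon^2$ further observations would expose the mistake. Correcting it raises $\KL(Q_n\|Q_0)$ by about $\varepsilon^2$. This divergence never decreases and never exceeds $D$, so there is room for only about $D/\varepsilon^2$ such episodes. The further observations are used in the proof only.

Item (3) shows that the objective remains valid at its own minimizer. It also compares that minimizer with the MLE, with ridge estimates and with ICE, whenever these are listed. The comparison is up to the error of the criterion, and does not assert an improvement of order $1/n$.

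\begin{remark}
The term $\log K$ measures the complexity of the training procedure. If programs are listed by length, a procedure described in $b$ bits has $\log K=O(b)$, however many parameters it fits. Random seeds do not count toward this length.
\end{remark}

\subsection*{Optimality of the Rate}

Define
\[
\rho(N,M,K):=\min\Bigl\{1,\Bigl(\frac{\log M\,\log(2K)}{N}\Bigr)^{1/4}\Bigr\}.
\]

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $N,K\ge1$ and $M\ge2$, there are a covariate law $\mu$, a model, $K$ learners and a finite family of conditional laws such that every criterion satisfies
\[
\frac1N\sum_{n<N}\Prob\bigl(e_{n,K}\ge c\,\rho(N,M,K)\bigr)\ge c
\]
for some member of the family. The criterion may know $\mu$, the learners and the family. It may be randomized, and it may report a separate number for each learner.
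\end{theorem}

The proof is in Section~\ref{sect:pflower}. The example is variable selection with logistic likelihoods. It has very many covariates, and its learners are not required to be computationally efficient.

Taking $N$ of order $\varepsilon^{-4}\log M\log(2K)$ shows that the factors $D$, $\log K$ and $\varepsilon^{-4}$ in Theorem~\ref{thm:main}(1) are needed together.

\begin{remark}
Some information about the covariates is necessary. Apply Theorem~\ref{thm:lower} with $K=1$ and $M=2^N$, so that $\rho$ is of constant order. The losses in that example take values in $\{0,1\}$. Regarding the pair $(x,y)$ as the covariate and attaching a constant label turns them into misclassification losses. Thus, for binary classification with an unknown covariate law and no unlabeled data, every criterion can be forced to make a constant error at a constant fraction of the first $N$ sample sizes.
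\end{remark}

\section{Direct Applications}

The results of this section are analytical, and no simulations are reported.

\subsection{Poisson Sample Size}

The exceptional sample sizes depend on $P$ and on the data. A little randomness in the sample size makes them unlikely to occur. Let the sample size $\nu$ be Poisson with mean $\lambda$, independently of everything else, and put $N=\lceil\lambda/\delta\rceil$. Then $\Prob(\nu\ge N)\le\delta$, and $\Prob(\nu=n)\le\lambda^{-1/2}$ for all $n$. In the supervised setting, Theorem~\ref{thm:main}(1) gives
\[
\Prob\Bigl(e_{\nu,K}>\Bigl(\frac{18\Lambda\log M}{\delta\sqrt\lambda}\Bigr)^{1/4}\Bigr)\le3\delta.
\]
This yields simultaneous confidence intervals for the test losses of models trained on all $\nu$ observations. They hold for every $\lambda$ and every conditional law $f$. For fixed $K$, $M$ and $\delta$, their width is $O(\lambda^{-1/8}(\log\lambda)^{1/4})$.

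\subsection{Regular Parametric Models}

Suppose that $\Theta\subset\mathbb R^p$, that $\ell$ is Lipschitz in $\theta$ uniformly in $z$, and that some listed learner satisfies $\theta_{k,n}=\theta_0+O_P(n^{-1/2})$. Take $j=\lfloor n/2\rfloor$ in Theorem~\ref{thm:main}(4). On the event of that theorem, the error of IPE at any root-$n$ consistent estimate, listed or not, is $O_P(\sqrt{\log n/n})$. The same criterion therefore has a nearly parametric rate in regular problems, without exceptional sample sizes.

\subsection{Equivariant Learners}\label{sect:equiv}

Symmetry can replace the list of learners. In the supervised setting, let a compact group $G$ act measurably on the covariates and preserve $\mu$. Write $f^g(y|x)=f(y|g^{-1}x)$. Call a learner \emph{equivariant} if replacing each training covariate $x_i$ by $gx_i$ replaces its fitted loss function $\varphi(x,y)$, in law, by $\varphi(g^{-1}x,y)$.

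Choose strictly positive conditional laws $f_1,f_2,\dots$ and positive weights $\pi_j$ summing to one. Consider the prior that draws $j$ from these weights, draws $g$ from Haar measure, and selects $f_j^g$. Let $q_n$ be the posterior mean of the conditional law, and define
\begin{equation}\label{eq:conditional}
\Lhat_n(\theta)=\int\sum_yq_n(y|x)\,\ell(\theta,x,y)\,d\mu(x).
\end{equation}

\begin{theorem}[All Equivariant Learners]\label{thm:equiv}
For every $f$ and every $N$,
\begin{multline*}
\Bigl(\frac1N\sum_{n<N}\sup\E\bigl|\Lhat_n(\theta_n)-\LL(\theta_n)\bigr|^2\Bigr)^{1/2}\\
\le\Bigl(\frac{\log M}{8N}\Bigr)^{1/4}
+\inf_j\Bigl(\frac{\KL(f\|f_j)}2+\frac{\log(1/\pi_j)}{2N}\Bigr)^{1/2},
\end{multline*}
where each supremum is over all models and all equivariant learners $\theta_n$.
\end{theorem}

The proof is in Section~\ref{sect:pfequiv}. For an example, take $\mu=N(0,I_p)$ and $G=O(p)$. Let $f(y|x)=F(y|U^Tx)$, where $U$ is an unknown $p\times a$ matrix with orthonormal columns and $F$ is an unknown measurable link. By equivariance we may assume that $U$ selects the first $a$ coordinates.

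Let the $f_j$ enumerate the positive, rational-valued links in these coordinates that are constant on the cells of a finite dyadic partition of $\mathbb R^a$. Averaging $F$ over a partition costs divergence $H(Y\mid\text{cell})-H(Y\mid X)$, which tends to zero under refinement by martingale convergence. Hence $\inf_j\KL(f\|f_j)=0$. For each fixed $F$, the bound therefore tends to zero as $N\to\infty$, \emph{uniformly in $p$}.

Gradient descent and stochastic gradient descent on fully connected networks with an isotropic Gaussian initialization of the first layer are equivariant \cite{Ng,LZA}. So the result covers such networks at every width and depth, with any equivariant rule for tuning or stopping. The criterion does not run the learner, although its posterior mean may be expensive to compute.

\section{Optimized Computation Results}\label{sect:opt}

The direct form of IPE uses a refit at every earlier sample size and requires integration under $Q_0$. In the supervised setting both costs can be reduced. Fix $K$ learners and a block length $d$. Let $q_n(\cdot|x)$ be uniform for $n<d$, and obtain $q_{n+d}$ from $q_n$ as follows.
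\begin{enumerate}
\item For each $k\le K$, compute
\[
\hat c_k=\frac1d\sum_{i=n+1}^{n+d}\Bigl[\varphi_{k,n}(x_i,y_i)-\sum_yq_n(y|x_i)\varphi_{k,n}(x_i,y)\Bigr].
\]
\item Choose $\hat k$ maximizing $|\hat c_k|$.
\item Set $q_{n+d}(y|x)\propto q_n(y|x)\exp\{4\hat c_{\hat k}\,\varphi_{\hat k,n}(x,y)\}$, normalized over $y$.
\end{enumerate}
The criterion is \eqref{eq:conditional}, with the integral replaced by an average over $m$ fresh unlabeled covariates. The learners may use $q_n$, but they may not use these $m$ points.

\begin{theorem}[Block IPE]\label{thm:block}
Take $d=\lceil(20N\log(2eK)/\log M)^{1/2}\rceil$. For every $\mu$, every $f$ and every list of $K$ learners,
\[
\Bigl(\frac1N\sum_{n<N}\E e_{n,K}^2\Bigr)^{1/2}
\le4\Bigl(\frac{\log M\,\log(2eK)}N\Bigr)^{1/4}+\Bigl(\frac{\log(2eK)}{2m}\Bigr)^{1/2}.
\]
The last term is absent if the integral is computed exactly.
\end{theorem}

The proof is in Section~\ref{sect:pfblock}. At sample size $n<N$, this procedure needs only the refits at $n-d,n-2d,\dots$, of which there are at most $\sqrt{N\log M}$ per learner. About $\sqrt{N\log(2eK)}$ unlabeled points suffice. Apart from the refits, it only evaluates losses, and it forms no Hessian or information matrix.

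Theorems~\ref{thm:lower} and~\ref{thm:block} together give the minimax rate.

\begin{corollary}[Minimax Error]
Up to absolute constants, for all $N,K\ge1$ and $M\ge2$,
\[
\sup_{\mu,\ \mathrm{model},\ K\ \mathrm{learners}}\ \inf_{\mathrm{criteria}}\ \sup_f\
\Bigl(\frac1N\sum_{n<N}\E e_{n,K}^2\Bigr)^{1/2}\asymp\rho(N,M,K).
\]
\end{corollary}

\section{Conclusions}

Dixon and Ward \cite{DW} sought an estimate of out of sample loss that could itself serve as the training objective. For bounded losses, such an estimate exists with no condition on the size or regularity of the model, or on the stability of the learner. In classification it requires unlabeled data and must be allowed to fail at a limited number of sample sizes. Both requirements are necessary, and the best possible average error has order $\rho(N,M,K)$.

This worst case rate is slow, so the guarantee is most informative when the generalization error is large, as it is for interpolating models. We have not examined the practical performance of IPE, or whether computationally efficient learners permit a faster rate.

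\appendix

\section{Proofs}

Let $\mathcal F_n$ be generated by $Z_1,\dots,Z_n$ and all seeds of the learners.

\subsection{Standard Results}

We use the following published results.
\begin{itemize}
\item[S1:] (Pinsker's inequality.) If $0\le\varphi\le1$, then $|Q\varphi-Q'\varphi|^2\le\KL(Q\|Q')/2$.
\item[S2:] (Hoeffding \cite{Hoeffding}.) If $0\le\varphi\le1$, then $\log Qe^{a\varphi}\le aQ\varphi+a^2/8$. If $\xi$ is a centered average of $t$ independent variables, each with range of length $w$, then $\Prob(|\xi|>u)\le2e^{-2tu^2/w^2}$. For $K$ such averages, integrating the union bound gives $\E\max_k\xi_k^2\le w^2\log(2eK)/(2t)$.
\item[S3:] (Csisz\'ar \cite{Csiszar}.) Let $\mathcal C$ be a convex set of laws, closed in total variation, containing a law at finite divergence from $Q_0$. Then $\KL(\cdot\|Q_0)$ has a unique minimizer $Q^*$ on $\mathcal C$, and every $Q\in\mathcal C$ satisfies
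\[
\KL(Q\|Q_0)\ge\KL(Q\|Q^*)+\KL(Q^*\|Q_0).
\]
\end{itemize}

The projection $Q_n$ is a measurable function of the data. Indeed, it is the limit in total variation of the solutions obtained by replacing the finitely many effective constraints with an increasing quadratic penalty. Each of these is an exponential tilt of $Q_0$ whose coefficients solve a strongly concave finite-dimensional dual problem.

\subsection{Proof of Validity of IPE}\label{sect:pfmain}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\varphi_{k,j}$ is $\mathcal F_j$-measurable. Apply S2 conditionally on $\mathcal F_j$. The probability that $P$ violates any constraint is at most
\[
\sum_{k\ge1}\sum_{s\ge1}s\cdot\frac{2\delta}{6k^2s^3}
=\frac\delta3\Bigl(\frac{\pi^2}6\Bigr)^2<\delta.
\]
From now on, suppose that $P\in\mathcal C_n$ for all $n$.

The sets $\mathcal C_n$ are convex, closed and decreasing. Hence $h_n:=\KL(Q_n\|Q_0)$ is nondecreasing and lies in $[0,D]$. By S3 and telescoping, for every integer $t\ge1$,
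\begin{equation}\label{eq:budget}
\KL(Q_{n+t}\|Q_n)\le h_{n+t}-h_n,
\qquad
\sum_{n\ge0}(h_{n+t}-h_n)\le tD.
\end{equation}
S3 also gives $\KL(P\|Q_n)\le D$, so $e_{n,K}^2\le D/2$ by S1. We may therefore assume $D>0$.

Let $n<N$, $1\le t\le N$ and $k\le K$. Both $P$ and $Q_{n+t}$ satisfy the constraint indexed by $(k,n,n+t)$, whose radius is at most $\sqrt{\Lambda/(2t)}$. Their integrals of $\varphi_{k,n}$ thus differ by at most $\sqrt{2\Lambda/t}$. Applying S1 to $Q_{n+t}$ and $Q_n$ gives
\begin{equation}\label{eq:key}
e_{n,K}\le\sqrt{\frac{2\Lambda}t}+\sqrt{\frac{h_{n+t}-h_n}2}.
\end{equation}

For item (1), no $n$ is counted if $D\le2\varepsilon^2$. Otherwise put $t=\lceil8\Lambda/\varepsilon^2\rceil\le9\Lambda/\varepsilon^2$. If $t\le N$, then \eqref{eq:key} shows that every counted $n$ has $h_{n+t}-h_n>\varepsilon^2/2$. By \eqref{eq:budget} there are at most $2tD/\varepsilon^2$ such $n$. If $t>N$, the same bound holds because it exceeds $N$. Finally, $2tD/\varepsilon^2\le18D\Lambda/\varepsilon^4$.

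For item (2), write $w=|\mathcal W|$ and $t_*=2\sqrt{\Lambda w/D}$. If $t_*<1$, the claimed bound exceeds one. If $t_*>N$, then $D<4\Lambda/w$, and so $e_{n,K}^2\le D/2\le\sqrt{D\Lambda/w}$. In the remaining case take $t=\lceil t_*\rceil\le\min\{N,2t_*\}$. By \eqref{eq:budget}, \eqref{eq:key} and Minkowski's inequality, the root mean square is at most
\[
\sqrt{\frac{2\Lambda}t}+\sqrt{\frac{tD}{2w}}\le(1+\sqrt2)\Bigl(\frac{D\Lambda}w\Bigr)^{1/4}.
\]

The first part of item (3) follows from \eqref{eq:error}. For the second, every $k\le K$ satisfies
\[
\LL(\theta_n^*)\le\Lhat_n(\theta_{k,n})+\eta_n+e_{n,K}\le\LL(\theta_{k,n})+\eta_n+2e_{n,K}.
\]
For item (4), both $P$ and $Q_n$ satisfy the constraint $(k,j,n)$. Replacing $\varphi_{k,j}$ by $\ell(\theta,\cdot)$ changes each of the two integrals by at most the supremum norm of the difference.
\end{proof}

\subsection{Proof of the Lower Bound}\label{sect:pflower}

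We hide many weak predictors among irrelevant ones. The numbers of irrelevant predictors are chosen so that, at each sample size, some true predictor has a fixed chance of being strong enough to enter a list of length $K$ but too weak to be identified. The layout resembles a sparse superposition code \cite{JB}. Elder \cite{Elder} earlier used codes to create posterior uncertainty in adaptive data analysis.

\subsubsection*{Data Generation Process}

Set
\[
R=\lfloor\log_2M\rfloor,\quad
L=8+\lfloor\log_2K\rfloor,\quad
S=\Bigl\lceil\sqrt{\frac N{RL}}\Bigr\rceil,\quad
T=RS,\quad H=11TL.
\]
Since $L\ge8$, these satisfy
\begin{equation}\label{eq:params}
\frac NS\le TL,\qquad\frac{L+1}H\le\frac1{9T},\qquad2^L\le256K.
\end{equation}

To generate one observation, draw independent uniform signs $u_{b,s}$ for $b\le R$ and $s\le2S$. The label consists of $R$ conditionally independent signs, with
\[
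\Prob(y_b=1\mid u)=\sigma\Bigl(S^{-1/2}\sum_{s=1}^{2S}u_{b,s}\Bigr),
\qquad\sigma(t)=\frac1{1+e^{-t}}.
\]
For each of the $T$ indices $\alpha=(b,s)$ with $s\le S$, the covariate contains a block of $2^{m_\alpha}$ signs $x_{\alpha,v}$. The \emph{active} coordinate $x_{\alpha,w_\alpha}$ equals $u_\alpha$. The others are independent uniform signs, called \emph{decoys}. The covariate also contains $u_{b,S+1},\dots,u_{b,S+\kappa}$ for every $b$, at known positions. The remaining $u_{b,s}$ are not observed.

The layout $\omega=((m_\alpha),\kappa)$ is known. The positions $w=(w_\alpha)$ are unknown, are the same for all observations, and index the family of conditional laws. For every $w$, the covariate law $\mu$ is uniform on the same cube.

We give $w$ the uniform prior. Temporarily we also randomize the layout, taking the $m_\alpha$ uniform on $\{1,\dots,H\}$ and $\kappa$ uniform on $\{0,\dots,S-1\}$, all independently.

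The parameters of the model are the pairs $(\alpha,v)$, with loss $\one\{y_b\ne x_{\alpha,v}\}$ for $\alpha=(b,s)$. This is the logistic loss $-\log\sigma(y_bx_{\alpha,v})$ minus a constant. Its expectation is
\begin{equation}\label{eq:twolevels}
\LL(\alpha,v)=\frac12-\frac\beta2\one\{v=w_\alpha\},
\qquad\beta:=\E[y_bu_\alpha]\ge\frac1{25\sqrt S}.
\end{equation}
To check the inequality, let $V$ be the sum of the other $2S-1$ signs entering $y_b$. Then
\[
\beta=\frac12\,\E\Bigl[\tanh\frac{V+1}{2\sqrt S}-\tanh\frac{V-1}{2\sqrt S}\Bigr].
\]
Chebyshev's inequality gives $\Prob(|V|\le2\sqrt S)\ge1/2$, and $\tanh'>0.18$ on $[-3/2,3/2]$.

Now fix $n<N$. Capital letters $U_{b,s},X_{\alpha,v}\in\{\pm1\}^n$ denote columns of the sample, and $I$ denotes mutual information. Bernoulli laws whose logits differ by $t$ have divergence at most $t^2/8$. Conditioning on the other $U$ columns therefore gives
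\begin{equation}\label{eq:info}
I(U_\alpha;\text{ labels and all other $U$ columns})\le\frac n{2S}\le\frac{TL}2.
\end{equation}

Let $W_\alpha$ consist of the data and layout outside block $\alpha$. It includes the labels and excludes $m_\alpha$. Define the strictly positive function
\[
\lambda_\alpha(u)=2^n\,\Prob(U_\alpha=u\mid W_\alpha).
\]
Given $W_\alpha$, this is the density of the active column with respect to the law of a decoy column. By Bayes' rule, the posterior law of $w_\alpha$ given the data and layout is
\[
\pi_\alpha(v)=\frac{\lambda_\alpha(X_{\alpha,v})}{\sum_{v'}\lambda_\alpha(X_{\alpha,v'})}.
\]
Define the observable set of candidates
\[
\mathcal B=\bigl\{(\alpha,v):\ \pi_\alpha(v)\le\tfrac12,\quad
2^{m_\alpha-L}\le\lambda_\alpha(X_{\alpha,v})\le2^{m_\alpha}\bigr\}.
\]
Put $\tau_\alpha=\log_2\lambda_\alpha(U_\alpha)$, and define the events
\[
E_\alpha=\{(\alpha,w_\alpha)\in\mathcal B\},
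\qquad
F_\alpha=\{\tau_\alpha\le m_\alpha\le\tau_\alpha+L\}.
\]
Note that $E_\alpha\subset F_\alpha$.

\begin{lemma}[One Block]\label{lem:one}
We have
\[
\frac1{176T}\le\Prob(E_\alpha)\le\Prob(F_\alpha)\le\frac1{9T},
\qquad\E|\mathcal B|\le30K.
\]
\end{lemma}

\begin{proof}
We omit the subscript $\alpha$. The variable $m$ is independent of $(W,U)$, so $\Prob(F)\le(L+1)/H\le1/(9T)$.

Let $X$ be an independent decoy column. The expected number of decoys of this block in $\mathcal B$ is at most
\[
\E\bigl[2^m\one\{2^{m-L}\le\lambda(X)\le2^m\}\bigr]
\le2^L\E\bigl[\lambda(X)\one\{2^{m-L}\le\lambda(X)\le2^m\}\bigr]
=2^L\Prob(F).
\]
Summing over blocks gives $\E|\mathcal B|\le(1+2^L)/9\le30K$.

For the lower bound, put
\[
G(t)=\Prob(\lambda(U)\le t\mid W)=\E[\lambda(X)\one\{\lambda(X)\le t\}\mid W].
\]
Since $G(t)\le t$, we have $\Prob(\tau\le-x)\le2^{-x}$ and $\E\tau_-\le1/\log2$. Also $\E\tau=I(U;W)/\log2$. By \eqref{eq:info} and data processing, $\E\tau_+\le TL+2\le5TL/4$. Each of the events $\{\tau<-3\}$ and $\{\tau>10TL\}$ therefore has probability at most $1/8$. Since $G$ is the conditional distribution function of $\lambda(U)$, we have $G(\lambda(U))\ge1/2$ with probability at least $1/2$. Hence, with probability at least $1/4$,
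\[
-3\le\tau\le10TL\qquad\text{and}\qquad G(\lambda(U))\ge\tfrac12.
\]

Condition on such a value of $(W,U)$, and write $t=\lambda(U)$. The interval $[\tau+4,\tau+L]$ lies in $[1,H]$ and contains at least $L/2$ integers. If $m$ is one of them, then $F$ holds and there are $2^m-1\ge8t$ decoys.

The sum of $\lambda(X)\one\{\lambda(X)\le t\}$ over these decoys has mean $a\ge4t$ and variance at most $ta$. By Chebyshev's inequality, it is smaller than $t$ with probability at most $ta/(a-t)^2\le4/9$. When it is at least $t$, we have $\pi(w)\le1/2$, and $E$ holds. Thus
\[
\Prob(E)\ge\frac14\cdot\frac L{2H}\cdot\frac12=\frac1{176T}.\qedhere
\]
\end{proof}

Blocks that share a label are dependent under the posterior. The next lemma prevents the events $E_\alpha$ from occurring only in rare large groups.

\begin{lemma}[Two Blocks]\label{lem:two}
We have $\sum_{\alpha\ne\alpha'}\Prob(F_\alpha\cap F_{\alpha'})\le1/33$, where the sum is over ordered pairs.
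\end{lemma}

\begin{proof}
Fix $\alpha\ne\alpha'$. Let $W$ be the data and layout outside both blocks, and put $I_{\alpha\alpha'}=I(U_\alpha;U_{\alpha'}\mid W)$.

\emph{Step 1: the total interaction is small.} If the blocks belong to different label bits, they are independent given $W$, and $I_{\alpha\alpha'}=0$. Suppose they belong to the same bit $b$. The variables of other bits are independent of those of bit $b$ and may be ignored.

For $0\le j\le S$, let $W^{(j)}$ denote $W$ with $\kappa$ set to $j$. For $j<S$, exchanging $U_{\alpha'}$ and $U_{b,S+j+1}$ preserves the joint law with $(U_\alpha,W^{(j)})$. Therefore
\begin{align*}
I(U_\alpha;U_{\alpha'}\mid W^{(j)})
&=I(U_\alpha;U_{b,S+j+1}\mid W^{(j)})\\
&=I(U_\alpha;W^{(j+1)})-I(U_\alpha;W^{(j)}).
\end{align*}
Averaging over $j$ and using \eqref{eq:info} gives $I_{\alpha\alpha'}\le TL/(2S)$. Consequently
\begin{equation}\label{eq:interaction}
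\sum_{\alpha'\ne\alpha}I_{\alpha\alpha'}\le\frac{TL}2.
\end{equation}

\emph{Step 2: the size of one block has little effect on the other.} Couple all layouts by drawing $2^H-1$ decoy columns for each block. A block of size $2^m$ consists of its active column and its first $2^m-1$ decoys, in uniformly random order. The order of block $\alpha$ carries no information about $U_{\alpha'}$.

For $0\le m\le H$, let $\mathcal G_m$ be generated by $W$, the multiset of columns of block $\alpha$ at size $2^m$, and the sequence of its unused decoys. Put $\mathcal G_{H+1}=\sigma(W)$. Then $\mathcal G_0\supset\mathcal G_1\supset\dots\supset\mathcal G_{H+1}$. Define
\[
p_m(u)=\Prob(U_{\alpha'}=u\mid\mathcal G_m),
\qquad Y_m(u)=\frac{p_m(u)}{p_{H+1}(u)}.
\]
When $m_\alpha=m$, the value of $\tau_{\alpha'}$ is $\tau_{\alpha'}(m)=n+\log_2p_m(U_{\alpha'})$. Also $p_0(u)=\Prob(U_{\alpha'}=u\mid W,U_\alpha)$. For each $u$, the sequence $Y_m(u)$, read in order of decreasing $m$, is a positive martingale starting at one.

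Stopping when it first falls to $e^{-x}$ or below gives
\[
\Prob\bigl(U_{\alpha'}=u,\ \min_mY_m(u)\le e^{-x}\bigr)\le e^{-x}\,\E p_{H+1}(u).
\]
Sum over $u$ and integrate over $x>0$. This shows that $\E[-\log\min_mY_m(U_{\alpha'})]\le1$.

For the maximum, fix $u$, write $Y^*=\max_mY_m(u)$, and take expectations given $W$. Integrating Doob's inequality $y\,\Prob(Y^*\ge y)\le\E[Y_0;Y^*\ge y]$ over $y\ge1$, after dividing by $y$, gives
\[
\E Y^*\le1+\E[Y_0\log Y^*].
\]
Also $Y_0\log Y^*\le Y_0\log Y_0+Y^*/e$. Since $\E[Y_0\log Y_0]\ge0$, these imply
\[
\E[Y_0\log Y^*]\le\frac{e\,\E[Y_0\log Y_0]+1}{e-1}\le2\,\E[Y_0\log Y_0]+1.
\]
Multiply by $p_{H+1}(u)$, sum over $u$, and average over $W$. The result is $\E\log\max_mY_m(U_{\alpha'})\le2I_{\alpha\alpha'}+1$. Hence the range
\[
\Delta:=\max_{1\le m\le H}\tau_{\alpha'}(m)-\min_{1\le m\le H}\tau_{\alpha'}(m)
\]
satisfies $\E\Delta\le(2I_{\alpha\alpha'}+2)/\log2\le3I_{\alpha\alpha'}+3$.

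\emph{Step 3: counting layouts.} Condition on $W$ and on the active and decoy columns of both blocks. Then $\Delta$ is fixed and $(m_\alpha,m_{\alpha'})$ is uniform on $\{1,\dots,H\}^2$. The event $F_{\alpha'}$ confines $m_{\alpha'}$ to at most $L+1+\Delta$ values. For each of them, $\tau_\alpha$ is fixed, and $F_\alpha$ confines $m_\alpha$ to at most $L+1$ values. Thus
\[
\Prob(F_\alpha\cap F_{\alpha'})\le\frac{L+1}H\cdot\frac{L+4+3I_{\alpha\alpha'}}H.
\]
By \eqref{eq:params}, \eqref{eq:interaction} and $L+4\le3L/2$, the sum over ordered pairs is at most
\[
T\cdot\frac1{9T}\cdot\frac{3TL}{11TL}=\frac1{33}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A=\sum_\alpha\one_{E_\alpha}$ be the number of active coordinates in $\mathcal B$. Lemmas~\ref{lem:one} and~\ref{lem:two} give $\E A\ge1/176$ and $\E A^2\le1/9+1/33\le1/7$. By the Cauchy--Schwarz inequality,
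\[
\Prob(A\ge1)\ge7/176^2>2\cdot10^{-4}.
\]
Markov's inequality gives $\Prob(|\mathcal B|>3\cdot10^5K)\le10^{-4}$.

Let $\mathcal S_n$ be a subset of $\mathcal B$ of size at most $K$ with the largest posterior probability of containing an active coordinate. When $|\mathcal B|\le3\cdot10^5K$, the set $\mathcal B$ is a union of at most $3\cdot10^5$ such subsets. It follows that
\begin{equation}\label{eq:hit}
\Prob(\mathcal S_n\text{ contains an active coordinate})\ge c_0:=\frac{10^{-4}}{3\cdot10^5}.
\end{equation}
Learner $k$ returns the $k$th member of $\mathcal S_n$, or a fixed parameter if there is none. These learners depend only on the data and the layout.

Inequality \eqref{eq:hit} holds for every $n<N$. We can therefore fix a layout $\omega$ for which its left side, conditioned on $\omega$ and averaged over $n<N$, is at least $c_0$. This fixes $\mu$, the model, the learners and the family without reference to any criterion.

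Now take any criterion. Declare a member of $\mathcal S_n$ active when its reported loss is below $1/2-\beta/4$. By \eqref{eq:twolevels}, all members are classified correctly whenever $e_{n,K}<\beta/4$.

Condition on the data and on the randomness of the criterion. If some member is declared active, the declaration is wrong with probability at least $1/2$, because that member belongs to $\mathcal B$. If none is declared active, there is a mistake whenever $\mathcal S_n$ contains an active coordinate. In both cases the probability of a mistake is at least half the posterior probability that $\mathcal S_n$ contains an active coordinate. Hence
\[
\frac1N\sum_{n<N}\Prob(e_{n,K}\ge\beta/4)\ge\frac{c_0}2
\]
on average over $w$, and therefore for some $w$.

Finally, $S\le2\max\{1,\sqrt{N/(RL)}\}$, while $R\ge\frac12\log M$ and $L\ge\log(2K)$. By \eqref{eq:twolevels}, $\beta/4$ is at least an absolute constant times $\rho(N,M,K)$.
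\end{proof}

\subsection{Proof of Validity for Equivariant Learners}\label{sect:pfequiv}

The first part of this proof is an entropy argument in the style of the pinning lemma \cite{Montanari,RT}. The second is the standard chain rule bound for Bayesian prediction \cite{YB}.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
For each $n$ choose a model and an equivariant learner, with fitted loss function $\varphi_n$. Write
\[
\langle\varphi,q\rangle=\int\sum_y\varphi(x,y)q(y|x)\,d\mu(x).
\]
The prior is invariant, so $q_n$ is equivariant. The law of the error is therefore the same under every $f^g$, and we may take the truth to be $f^g$ with $g$ drawn from Haar measure. Put $\bar f_n=\E[f^g\mid\mathcal F_n]$. The error is
\begin{equation}\label{eq:split}
\langle\varphi_n,f^g-\bar f_n\rangle+\langle\varphi_n,\bar f_n-q_n\rangle.
\end{equation}

Given $\mathcal F_n$, the first term has mean zero. Let $s_n^2$ be its conditional variance, and put $V=\varphi_n(Z_{n+1})$. Since $\E[V\mid g,\mathcal F_n]=\langle\varphi_n,f^g\rangle$ and $V$ is $\mathcal F_{n+1}$-measurable,
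\[
s_n^2=\mathrm{Cov}(\langle\varphi_n,f^g\rangle,V\mid\mathcal F_n)
=\mathrm{Cov}(\langle\varphi_n,\bar f_{n+1}\rangle,V\mid\mathcal F_n).
\]
The conditional variance of $V$ is at most $1/4$. The Cauchy--Schwarz inequality and S1 give
\[
4\,\E s_n^4\le\E\langle\varphi_n,\bar f_{n+1}-\bar f_n\rangle^2\le\tfrac12\,\E\,\KL(\bar f_{n+1}\|\bar f_n).
\]
Because $\bar f_n$ is a martingale, the last expectation equals the expected conditional entropy of $\bar f_n$ minus that of $\bar f_{n+1}$. These entropies lie in $[0,\log M]$, so $\sum_n\E s_n^4\le(\log M)/8$. By Jensen's inequality,
\[
\frac1N\sum_{n<N}\E s_n^2\le\Bigl(\frac{\log M}{8N}\Bigr)^{1/2}.
\]

For the second term, let $\mathbf P_f$ be the law of $N$ observations from $f^g$, averaged over $g$. By the chain rule, for every $j$,
\begin{align*}
\sum_{n<N}\E\,\KL(\bar f_n\|q_n)
&=\KL\Bigl(\mathbf P_f\Big\|\sum_i\pi_i\mathbf P_{f_i}\Bigr)\\
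&\le\log\frac1{\pi_j}+\KL(\mathbf P_f\|\mathbf P_{f_j})
\le\log\frac1{\pi_j}+N\,\KL(f\|f_j).
\end{align*}
The last step uses convexity of the divergence and invariance of $\mu$. Apply S1 to the second term of \eqref{eq:split}, and combine the two terms by Minkowski's inequality. The learners were chosen separately for each $n$, so the supremum may be taken inside the sum.
\end{proof}

\subsection{Proof of the Bound for Block IPE}\label{sect:pfblock}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
First suppose that the integral in \eqref{eq:conditional} is exact. Fix $n$ and put
\[
c_k=\LL(\theta_{k,n})-\Lhat_n(\theta_{k,n}),\qquad
\xi=\max_{k\le K}|\hat c_k-c_k|,\qquad
D_n=\KL(f\|q_n).
\]
Given $\mathcal F_n$, each $\hat c_k$ is an average of $d$ independent variables in $[-1,1]$ with mean $c_k$. By S2, $\E\xi^2\le2\log(2eK)/d$.

Write $c=c_{\hat k}$ and $\hat c=\hat c_{\hat k}$. Applying the first part of S2 to $q_n(\cdot|x)$ for each $x$ gives
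\[
D_{n+d}-D_n\le-4\hat cc+2\hat c^2=-2c^2+2(\hat c-c)^2\le-2c^2+2\xi^2.
\]
The choice of $\hat k$ ensures that $e_{n,K}\le|c|+2\xi$. Therefore
\[
e_{n,K}^2\le2c^2+8\xi^2\le D_n-D_{n+d}+10\xi^2.
\]
Every $D_n$ is nonnegative, and $D_n\le\log M$ for $n<d$. Summing over $n<N$ yields
\[
\frac1N\sum_{n<N}\E e_{n,K}^2\le\frac{d\log M}N+\frac{20\log(2eK)}d.
\]
Let $a=\log M\log(2eK)/N$. If $a>1$ the theorem is trivial. Otherwise our choice of $d$ makes the right side at most $2\sqrt{20a}+a\le10\sqrt a$, whose square root is below $4a^{1/4}$.

Now replace the integral by an average over $m$ fresh covariates. By S2, the largest of the $K$ resulting changes has second moment at most $\log(2eK)/(2m)$. Minkowski's inequality completes the proof.
\end{proof}

\end{document}
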